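# A Cube-Root Law for Probably Correct Optimal Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform samples one matching of $N$ players to $K$ arms per round, observes noisy rewards, and must identify the player-optimal stable matching with probability $1-\delta$. It suffices to learn each player's preferences down to its stable partner. If these prefixes were known, confirming them would take about $H\ln(1/\delta)$ matchings, where $H$ is the largest sum of inverse squared gaps that they place on one agent. We determine the cost of not knowing them: up to logarithmic factors in $K$ and an additive $H\ln\ln H$, the worst-case expected sample complexity is $H\,(N^{1/3}+\ln(1/\delta))$. The lower bound holds even when all arms share one ranking. The upper bound holds in every market and comes from an efficient speculative form of Deferred Acceptance. The four algorithms originally proposed for the problem can need $\Omega(NH)$ matchings.

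## 1 Introduction

In a two-sided market, players and arms rank each other, and the Deferred Acceptance (DA) algorithm finds the stable matching that is best for all players [8]. When players must learn their preferences from noisy rewards, finding this matching becomes a bandit problem [6, 15].

Athanasopoulos, George and Dimitrakakis [1] introduced its pure exploration version, the search for a *probably correct optimal stable matching* (PCOS). Two of their observations are our starting point. First, cost is counted in matchings, so sampling a set of pairs costs its maximum degree. Second, DA reads each player's list only down to the stable partner. Together, these suggest that the cost should be the load that those prefixes put on the busiest agent.

However, the prefixes are not known in advance. Discovering them one rejection at a time leaves most of the market idle, while exploring ahead congests arms with comparisons that turn out to be irrelevant. We therefore ask:

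> ***How close can an algorithm come to the load of the true preference prefixes?***

Our results are the following.

**(1) Benchmark.** We define the prefix load $H$ (Section 3). The true prefixes can be verified with $O(H\ln(K\ln(2H)/\delta))$ matchings (Section 5).

**(2) Existing algorithms.** All four algorithms of [1] can need $\Omega(NH)$ matchings. Their Adaptive Sampling Algorithm, whose sample complexity was left open, can be $\Omega(N/\ln N)$ times slower than uniform exploration (Section 4).

**(3) Speculative algorithm.** We give a $\delta$-PCOS algorithm that samples $O\big(H(N^{1/3}\ln^4K+\ln(1/\delta)+\ln\ln 2H)\big)$ matchings in expectation. It needs no knowledge of the gaps (Section 6).

**(4) Lower bound.** Every $\delta$-PCOS algorithm needs $\Omega\big(H(N^{1/3}+\ln(1/\delta))\big)$ matchings on some market, for all large $N$, all $K\ge N$ and every order of magnitude of $H$. The exponent $1/3$ is therefore exact (Section 7).

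## 2 Related Work

Bandit learning of stable matchings goes back to Das and Kamenica [6] and Liu, Mania and Jordan [15]. In pure exploration, Hosseini, Roy and Zhang [10] bound the number of individual rewards needed to find some stable matching. Pagare, Bandyopadhyay and Juneja [19] sample one pair per round and attain the optimal constant as $\delta\to0$ for one-sided learning with a unique stable matching. Bampis et al. [4] study the total number of noiseless preference queries. These measures do not capture the scheduling of samples into matchings.

The closest work is [1] and its sequel on two-sided uncertainty [2]. The elimination bound of [2] is, like $H$, a maximum over agents of a sum of inverse squared gaps. It truncates all gaps at one global value, so it also charges for pairs far below the stable partners. That paper also proves a change-of-measure lower bound of the form $T^\star\ln(1/(2.4\delta))$. The term $N^{1/3}H$ in our lower bound cannot be obtained from a bound of that form (Remark 2).

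Several of our tools are borrowed. Separating search from verification follows Karnin [11], and the verification schedule is the classical greedy schedule for open shops (see [20]). Lemma 3 is in the spirit of known results on removing agents [9] and on the non-branching of rejection chains [16]. Penalties that grow exponentially with congestion come from online routing [3].

The lower bound encodes pointer chasing [18]; see [5] for its parallel query version and [12] for a cube-root lower bound in a different parallel search problem. Giving away initial noisy samples follows Feige et al. [7]. Swapping arguments at moderate confidence appear in [21].

## 3 Problem Setting

### 3.1 Markets with unknown player preferences

We use the model of [1]. There are $N$ players and $K\ge\max\{N,2\}$ arms. The arms' strict rankings of the players are known. Each pair $(p,a)$ has an independent sequence of i.i.d. rewards in $[0,1]$ with unknown mean $\mu_{p,a}$. The means of a player are distinct, and $a\succ_p a'$ means $\mu_{p,a}>\mu_{p,a'}$.

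A matching is *stable* if no player and arm prefer each other to their assignments, being unmatched being worst. We write $m^\star$ for the player-optimal stable matching and $\mu^\star_p=\mu_{p,m^\star(p)}$.

In DA, a free player proposes to the next arm on its list, and each arm holds its best proposer so far. With the true lists, every order of proposals ends in $m^\star$, so $m^\star(p)$ never rejects $p$ [8, 17].

In each round the algorithm samples a matching and sees one reward for each of its pairs. It stops after $\tau$ rounds. It is *$\delta$-PCOS* if, on every market, it stops almost surely and returns $m^\star$ with probability at least $1-\delta$. We assume $\delta\le1/4$. By Kőnig's edge-colouring theorem, a set of pairs with maximum degree $d$ can be sampled once with $d$ matchings.

### 3.2 The prefix load

The *prefix* of $p$ is the ordered list of the arms $a\succeq_p m^\star(p)$. To confirm it, an arm of the prefix must be separated from its neighbours, and every other arm must be separated from $m^\star(p)$.

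**Definition 1 (Prefix Load).** Let $\Delta_{p,a}=\min_{a'\ne a}|\mu_{p,a}-\mu_{p,a'}|$ and $\Gamma_{p,a}=\max\{\Delta_{p,a},\,\mu^\star_p-\mu_{p,a}\}$. The prefix load is
$$H=\max\Big\{\max_p\sum_a\Gamma_{p,a}^{-2},\ \max_a\sum_p\Gamma_{p,a}^{-2}\Big\}.$$

Thus $\Gamma_{p,a}=\Delta_{p,a}$ inside the prefix and $\Gamma_{p,a}=\mu^\star_p-\mu_{p,a}$ outside it. Note that $H\ge K$.

### 3.3 Confidence intervals

Our algorithms keep an interval $[l_{p,a},u_{p,a}]$ and a *level* for each pair, initially $[0,1]$ and $0$. A *probe at level $j$ with error $\eta$* averages $\lceil2\cdot4^j\ln(2/\eta)\rceil$ fresh rewards. It intersects the current interval with the interval of radius $2^{-j-1}$ around this average, and sets the level to $j$. Intervals therefore only shrink, and have length at most $2^{-j}$ at level $j$.

A probe is *accurate* if its average is within $2^{-j-1}$ of the mean. By Hoeffding's inequality this fails with probability at most $\eta$. A procedure that obtains an empty interval stops and reports failure.

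## 4 Existing Algorithms

The uniform and elimination algorithms lose a factor $N$ by exploring too far ahead.

**Example 1.** Let $K=2N+2$ and $\Delta\le1/(4\sqrt K)$, with deterministic rewards. Each player has two arms of its own, with means $1$ and $1-\Delta$, and its other means lie in $[0,1/2]$. The two remaining arms have means $0$ and $\Delta$ for everybody. Then $H\le2\Delta^{-2}+4K=O(\Delta^{-2})$.

Neither elimination algorithm of [1] stops before its confidence radius falls below $\Delta/2$. Until then all $N$ players keep sampling the two shared arms, which takes $\Omega(N\Delta^{-2})=\Omega(NH)$ matchings. Uniform exploration costs at least as much, and the bound of [2] discussed above is also $\Omega(NH)$ here.

The Adaptive Sampling Algorithm of [1] explores only around the prefixes of the empirical DA outcome. It performs best in the experiments of [1], but it can lose a factor $N$ by not exploring ahead at all.

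**Proposition 1.** *Fix $\delta$. For all large odd $N$ there is a market with $K=\Theta(N)$, minimum gap $\Delta=\Theta(1/N)$ and $H=\Theta(N/\Delta^2)$ on which the Adaptive Sampling Algorithm samples $\Omega(N^2/\Delta^2)$ matchings with probability at least $1/2$.*

The proof is in Appendix B. Uniform exploration needs only $O(N\ln(N/\delta)/\Delta^2)$ matchings on this market [1, Theorem 1].

## 5 Verification Algorithm

A *candidate* gives each player an ordered list of distinct arms, such that DA on these lists matches every player to the last arm of its list. The true prefixes form a candidate. If every list of a candidate is an initial segment of the true list, then its DA outcome is $m^\star$ [1, Lemma 2].

A candidate asserts one *comparison* for every two consecutive arms of a list, and one between the last arm of a list and each unlisted arm. A comparison is *open* while its two intervals meet. A pair is *active* if it belongs to an open comparison in which the other pair has at least the same level.

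> **Algorithm 1: Verify(candidate, $h$, $\eta$)**
> 1. Start with fresh intervals. A probe at level $j$ has error $\eta/(2NKj^2)$. Let $\Lambda=\ln\big(4NK(\log_4 16h)^2/\eta\big)$.
> 2. While a comparison is open, and for at most $192\Lambda h$ rounds, sample a maximal matching of active pairs. A pair moves up one level when it has collected the rewards for its next probe.
> 3. Accept if and only if every comparison has closed in the asserted direction.

**Theorem 1.** *With probability at least $1-\eta$, both of the following hold. If Algorithm 1 accepts, then the DA outcome of the candidate is $m^\star$. If the candidate consists of the true prefixes and $h\ge H$, then it accepts.*

*Proof.* With probability at least $1-\eta$ all probes are accurate, and then the first claim is immediate.

For the second claim, every comparison involving $(p,a)$ has gap at least $\Gamma_{p,a}$. If $(p,a)$ is active at level $j-1$, then two intervals of length at most $2^{1-j}$ meet, so $4^j\le16\Gamma_{p,a}^{-2}\le16h$. The probe at level $j$ then uses at most $3\Lambda4^j$ rewards. Summing over $j$, the pair is sampled at most $64\Lambda\Gamma_{p,a}^{-2}$ times. Hence each agent is matched in at most $64\Lambda H$ rounds.

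While the comparison of $a$ and $a'$ by $p$ is open, one of its two pairs is active. By maximality, one of $p,a,a'$ is matched in that round. So the comparison closes within $192\Lambda H$ rounds. ∎

## 6 Speculative Deferred Acceptance Algorithm

We now design a procedure Search$(h)$ that finds the true prefixes with constant probability when $h\ge H$. It has three parts.

- It sets aside about $N^{2/3}$ congested arms and learns the preferences over the other arms.
- It runs DA without the congested arms, and uses this run to predict which comparisons are needed. To limit congestion, it interrupts the run at random.
- It repairs the interruptions that fell inside the true prefixes, one at a time. There are only $O(N^{1/3})$ of these in expectation.

Given $h\ge K$, put
$$n=\lceil N^{1/3}\rceil,\quad J=\lceil\log_4K\rceil+2,\quad w=nJ+1,\quad j_0=\lceil\log_4(h/K)\rceil,\quad j_1=j_0+J.$$
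For $j_0<j\le j_1$ let $\varepsilon_j=2^{1-j}$ and $D_j=\lceil9\varepsilon_j^2h\rceil$. Then $16h\le4^{j_1}\le256h$ and $D_j\le9K$. All probes of Search have error $1/(16NK(J+1))$. Consequently, for $d\ge1$,

$$\text{probing a set of maximum degree }dD_j\text{ at level }j\text{ takes }O(dh\ln K)\text{ matchings.}\tag{1}$$

For the analysis, draw in advance the rewards for the probe of every pair at every level $j_0,\dots,j_1$. With probability at least $15/16$ all these probes are accurate. **In Lemmas 1–6 we fix such rewards and assume $h\ge H$**, so only the algorithm's coins are random. For $a\succeq_p m^\star(p)$ we have $\Delta_{p,a}=\Gamma_{p,a}\ge h^{-1/2}>2\cdot2^{-j_1}$. Therefore

$$\text{if }a\succeq_p m^\star(p)\text{ and }a'\ne a\text{ both have level }j_1\text{, their intervals are disjoint.}\tag{2}$$

We omit the subscript $p$ when the player is clear.

### 6.1 Screening

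A pair $(p,a)$ is *eligible* for level $j$ if it has level $j-1$ and its interval meets that of another arm of $p$ with level at least $j-1$. The *queue* $Q_j(p)$ lists the eligible arms of $p$ by decreasing $u_{p,a}$, truncated to $D_j$ entries. For the analysis only, an eligible pair is *needed* if $u_{p,a}+2\varepsilon_j\ge\mu_p^\star$.

**Lemma 1.** *Each agent belongs to at most $D_j$ needed pairs. The needed pairs of $p$ form an initial segment of $Q_j(p)$.*

*Proof.* A needed pair has $\Delta_{p,a}\le2\varepsilon_j$ and $\mu^\star_p-\mu_{p,a}\le3\varepsilon_j$. It thus contributes at least $1/(9\varepsilon_j^2)$ to the sums that define $H$, which gives the first claim. The second follows because need is a threshold condition on $u_{p,a}$. ∎

The *certified list* of $p$ on a set $A$ of arms is the longest sequence $b_1,b_2,\dots$ in $A$ such that the interval of each $b_i$ lies strictly above those of all arms in $A\setminus\{b_1,\dots,b_i\}$. With accurate probes, it is an initial segment of the true order on $A$.

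> **Algorithm 2: Screen**
> 1. Probe every pair at level $j_0$. Call every arm *light*.
> 2. For $j=j_0+1,\dots,j_1$: compute the queues $Q_j$; declare *heavy*, permanently, every arm that occurs in more than $wD_j$ queues; probe at level $j$ all queue entries whose arm is still light.
> 3. Let $\lambda_p$ be the certified list of $p$ on the light arms.

The lists $\lambda_p$ stay fixed from now on. Step 1 takes $O(h\ln K)$ matchings. By (1), Screen takes $O(wh\ln^2K)$ in total.

**Lemma 2.** *At most $n^2$ arms are heavy, and $\lambda_p$ contains every light arm $a\succeq_p m^\star(p)$.*

*Proof.* The queues for level $j$ have at most $ND_j$ entries, so each level adds at most $N/w$ heavy arms. The total is at most $JN/w\le n^2$.

Let $a\succeq m^\star(p)$ and $a'\ne a$ be light at the end. We claim that if their intervals meet after iteration $j$, then both have level at least $j$. This holds for $j_0$. For $j>j_0$, the intervals also met before iteration $j$, so both levels were then at least $j-1$. If $x\in\{a,a'\}$ had level $j-1$, it was eligible, and $u_x\ge l_a\ge\mu^\star_p-\varepsilon_j$. So it was needed, and it was probed.

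By the claim and (2), the interval of $a$ ends disjoint from those of all other light arms. This holds for every light $a\succeq m^\star(p)$, so all these arms are in $\lambda_p$. ∎

### 6.2 Speculation

We maintain a partial run of DA on the lists $\lambda_p$, called the *state*. The *target* of a held player is the arm holding it. The target of a free player is the next arm of $\lambda_p$. If the list is exhausted, the target is a symbol $\bot$, ranked below all arms, with $u_{p,\bot}=-\infty$. A free player is *spent* if its target is worse than $m^\star(p)$.

Removing the heavy arms may push many players below their stable partners. However, few of these players can be free at the same time.

**Lemma 3.** *In every state, at most $n^2$ players are spent.*

*Proof.* Let $Z$ be the set of players, free or held, whose target is worse than their partner in $m^\star$. Suppose that $p\in Z$ and that $a=m^\star(p)$ is light. By Lemma 2, $a$ has rejected $p$, so it holds a player $p'$ whom it prefers to $p$. Since $m^\star$ is stable, $m^\star(p')\succ_{p'}a$. Thus $p'$ is a held member of $Z$.

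The map $p\mapsto p'$ is injective, and it is defined on all but at most $n^2$ members of $Z$. So at most $n^2$ members of $Z$ are free. ∎

The next procedure releases a set $F$ of free players. The other free players are *frozen* during the call. It makes one pass per level, and it plans each pass completely before taking any sample. A pass may use only proposals that the preceding pass made.

> **Algorithm 3: Speculate$(F,v)$**
>
> Let $S$ be the current state. For $j=j_0+1,\dots,j_1$, perform *pass $j$*:
> 1. Reset the state to $S$, with no player halted, and compute the queues $Q_j$. Set $W=vD_j$, and set $c_a=0$ for every arm. Let $q(c)=\min\{1,(1+1/W)^c/(WK)\}$.
> 2. While some free player $p$ is neither frozen nor halted, *select* it and let $b$ be its target.
>    - (a) Go in order through the entries $a$ of $Q_j(p)$ that are not yet examined in this pass and satisfy $u_{p,a}+2\varepsilon_j\ge u_{p,b}$. With probability $q(c_a)$, *cut* $p$ at $a$; otherwise *book* $(p,a)$. In both cases increase $c_a$ by one. A player that is cut halts at once.
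>    - (b) If $p$ was not cut, it proposes to $b$, provided that $b\ne\bot$ and that either $j=j_0+1$ or $p$ proposed to $b$ in pass $j-1$. Otherwise it halts.
> 3. Probe all booked pairs at level $j$.
>
> Keep the state reached in the last pass.

In one pass a player books at most $D_j$ pairs. An arm is booked only while $q(c_a)<1$, hence at most $1+2W\ln(WK)$ times. We use only $v=w$ and $v=4J$, so by (1) a call takes $O(vh\ln^3K)$ matchings.

**Lemma 4.** *Let $Y$ be the number of cuts at needed entries in one pass. Given everything before that pass, $\mathbb E[Y]\le(1+n^2)/(v-1)$. If $|F|=1$, then $\mathbb E[Y]\le2/v$.*

*Proof.* Let $X$ be the number of all cuts in the pass, and let $c_a$ denote the final counters. Summing the conditional probabilities of the coin tosses gives
$$\mathbb E[X]=\mathbb E\sum_a\sum_{i<c_a}q(i).$$
Since $q(i+1)-q(i)\le q(i)/W$, we have $q(c)\le\frac1{WK}+\frac1W\sum_{i<c}q(i)$. By Lemma 1, arm $a$ has at most $D_j$ needed entries. Each is examined at most once, with cut probability at most $q(c_a)$. Hence
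$$\mathbb E[Y]\le D_j\,\mathbb E\sum_aq(c_a)\le\frac{1+\mathbb E[X]}{v}.$$

Suppose that $p$, with target $b$, is cut at an entry $a$ that is not needed. Then $u_b\le u_a+2\varepsilon_j<\mu^\star_p$, so $p$ is spent, and it stays spent until the pass ends. Lemma 3 gives $X\le n^2+Y$, which proves the first bound.

A proposal never increases the number of free players. So if $|F|=1$, at most one free player is not frozen at any time, and $X\le1$. This proves the second bound. ∎

Let $r_p$ be the better of $m^\star(p)$ and the target of $p$. Call $p$ *resolved* if the interval of every arm $a\succeq_p r_p$ is disjoint from the intervals of all its other arms. A free player is *pending* unless it is both spent and resolved.

**Lemma 5.** *Suppose that all held players are resolved before a call of Speculate. Then all held players are resolved after it. Moreover, a player that is not frozen can end the call pending only if it was cut at a needed entry during the call.*

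*Proof.* A player that is not selected in the last pass is either frozen or held by the same arm as in $S$. If it was resolved, it stays resolved.

Now let $p$ be selected in the last pass, with final target $b$, and let $r$ be the final value of $r_p$. Assume that $p$ ends held, or that it was never cut at a needed entry. We show that $p$ is resolved, and that it is spent if it is free.

*Step 1: $p$ is selected with target $b$ in every pass.* This holds in the last pass. If $b$ is already its target in $S$, then $p\in F$ and the claim is clear. Otherwise, the arm preceding $b$ in $\lambda_p$ (the last arm, if $b=\bot$) rejects $p$ in the last pass. The two proposals responsible belong to $S$ or to that pass. They therefore belong to $S$ or to each earlier pass, where the same rejection occurs.

*Step 2: in each pass $j$, every needed entry $x$ with $u_x+2\varepsilon_j\ge u_b$ is booked.* If $p$ ends held, it proposes to $b$ in every pass, and it has booked all these entries first. Otherwise it can be cut only at an entry that is not needed, and by Lemma 1 all needed entries come earlier in the queue.

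*Step 3: if $p$ ends free, it is spent.* This is clear for $b=\bot$. Otherwise, take the first pass in which $p$ does not propose to $b$. There it is cut while its target is $b$, at an entry that is not needed. As in Lemma 4, $b\prec m^\star(p)$.

*Step 4: $p$ is resolved.* We claim that after pass $j$, if $a\succeq r$ and the intervals of $a$ and $a'\ne a$ meet, then both arms have level at least $j$. With $j=j_0$ this holds before the first pass.

For the induction step, consider the intervals at the start of pass $j$, when both levels are at least $j-1$. Let $x\in\{a,a'\}$ have level $j-1$. It is eligible, and
$$u_x\ge l_a\ge\mu_r-\varepsilon_j\ge\mu^\star_p-\varepsilon_j,$$
so it is needed. By Step 2 it suffices to check that $u_x+2\varepsilon_j\ge u_b$. There are three cases.

- If $b=\bot$, this is trivial.
- If $b$ has level at least $j-1$, then $u_b\le\mu_b+\varepsilon_j\le\mu_r+\varepsilon_j\le u_x+2\varepsilon_j$.
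- If $b$ has a lower level, then $b\ne a$, and the intervals of $a$ and $b$ are disjoint by the induction hypothesis. Since $a\succ b$, we get $u_b<l_a\le u_x$.

So $x$ is probed, which proves the claim. The case $j=j_1$ and (2) show that $p$ is resolved. ∎

### 6.3 Repair

The algorithm cannot tell directly which players are pending. It finds one with a *checked run*, which takes no samples. This is DA, started from scratch in the full market, on the certified lists over all arms. A proposal to a light arm is allowed only if it has been made in the current state. The run continues until no free player can make its next proposal. The players then free are *blocked*.

**Lemma 6.** *Suppose that all players held in the state are resolved. Then every blocked player is pending. If nobody is blocked, the proposals of the checked run are the true prefixes.*

*Proof.* The checked run is a partial run of DA on the true lists, which gives the second claim.

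Let $p$ be blocked, and let $a$ be its best arm to which it has not proposed in the checked run. Then $a\succeq m^\star(p)$. Suppose that $p$ is not pending, and let $b$ be its target in the state.

If $p$ is held by $b$ in the state, then $b$ cannot reject $p$ in the checked run, where it receives only a subset of its proposals in the state. Hence $a\succeq b$. If $p$ is spent, then $a\succ b$.

In both cases $p$ is resolved and $a\succeq r_p$, so $a$ is on its certified list. If $a$ is light, then $a\in\lambda_p$ and $p$ has proposed to $a$ in the state. So the proposal is allowed, a contradiction. ∎

> **Algorithm 4: Search$(h)$**
> 1. Start with fresh intervals and run Screen.
> 2. From the state with no proposals, run Speculate(all players, $w$).
> 3. Perform the checked run. If nobody is blocked, return its lists of proposals as the candidate.
> 4. Choose a blocked player $p$, run Speculate$(\{p\},4J)$ and go to step 3. Report failure instead if $p$ is not free in the state, or if $64n$ such calls have already been made.

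**Lemma 7.** *Search$(h)$ always samples $O(hN^{1/3}\ln^4K)$ matchings. If $h\ge H$, it returns the true prefixes with probability at least $7/8$.*

*Proof.* The cost is $O(wh\ln^2K)+O(wh\ln^3K)+64n\cdot O(Jh\ln^3K)$, whether or not the probes are accurate.

Let $h\ge H$ and fix accurate probes. By Lemmas 4 and 5, the expected number of pending players after step 2 is at most $J(1+n^2)/(w-1)\le2n$.

Each call in step 4 releases a pending player, by Lemma 6. A frozen player that was not pending does not become pending. Among the players that are not frozen, the expected number pending after the call is at most $J\cdot2/(4J)=1/2$. So every call lowers the number of pending players by at least $1/2$ in conditional expectation.

This number is nonnegative, so the expected number of calls is at most $4n$. By Markov's inequality, the limit of $64n$ calls is reached with probability at most $1/16$. Otherwise Search returns the true prefixes, by Lemma 6. Inaccurate probes account for another $1/16$. ∎

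### 6.4 Sample complexity

> **Algorithm 5: Speculative Deferred Acceptance$(\delta,\rho)$**
>
> For $i=1,2,\dots$, with $h_i=2^iK$:
> 1. Run Search$(h_i)$ independently $\rho$ times, and take the most frequent candidate, if there is one.
> 2. If Verify(candidate, $h_i$, $\delta/(4i^2)$) accepts, return the DA outcome of the candidate.

The computation per sampled matching is polynomial in $N$ and $K$.

**Theorem 2.** *Algorithm 5 is $\delta$-PCOS for both of the following choices of $\rho$. With $\rho=1$, on every market,*
$$\mathbb E[\tau]=O\Big(H\big(N^{1/3}\ln^4K+\ln(1/\delta)+\ln\ln2H\big)\Big).$$
*With $\rho=\lceil4\ln(2/\delta)\rceil$, with probability at least $1-\delta$ it returns $m^\star$ within $O\big(H(N^{1/3}\ln^4K\,\ln(1/\delta)+\ln\ln2H)\big)$ matchings.*

*Proof.* The conclusions of Theorem 1 hold in all iterations, except with probability $\sum_i\delta/(4i^2)\le\delta/2$. In that case any returned matching is $m^\star$.

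Iteration $i$ costs $O(C_i)$ matchings, where $C_i=h_i(\rho N^{1/3}\ln^4K+\ln(i/\delta))$. Let $i^*$ be the first index with $h_{i^*}\ge H$. Then $h_{i^*}\le2H$ and $i^*=O(\ln 2H)$.

For $\rho=1$, every iteration $i\ge i^*$ ends the algorithm with conditional probability at least $7/8-\delta/4\ge3/4$. Hence the algorithm stops almost surely, and
$$\mathbb E[\tau]=O\Big(\sum_{i\le i^*}C_i+\sum_{k\ge1}4^{-k}C_{i^*+k}\Big)=O(C_{i^*}).$$

For the larger $\rho$ and $i\ge i^*$, Hoeffding's inequality shows that the true prefixes win a strict majority except with probability $e^{-2\rho(3/8)^2}\le\delta/2$. So the algorithm again stops almost surely, and with probability at least $1-\delta$ it returns $m^\star$ by iteration $i^*$. ∎

**Remark 1.** On some markets, small gaps inside the prefixes do not affect $m^\star$, and the stopping rule of [2] can use far fewer than $H$ matchings. Alternating the rounds of two algorithms, each run with $\delta/2$, obtains the better of their costs up to a factor of two.

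## 7 Lower Bound

We construct markets with one long rejection chain. At each stage the chain runs along one of $n$ lanes and picks the lane for the next stage. All lanes of a stage compete for the same $n$ arms. A single lane can therefore be explored in parallel, but exploring all of them is $n$ times slower.

**Agents.** Let $K\ge N$ and $0<\Delta\le1/(4\sqrt K)$. In this section, $n$ is the largest integer with $n^3+n\le N$. There are players $p(s,i,k)$ for $s,i,k\in[n]$, indexed by stage, lane and position. The other players, at least $n$ of them, are *extra*.

Each player has its own *home* arm, and $a(s,i,k)$ is the home of $p(s,i,k)$. For $s<n$ define the *gate* $g(s,k)=a(s+1,k,1)$. The gates $g(n,1),\dots,g(n,n)$ are the homes of $n$ extra players. All arms rank the players $p(s,i,k)$ lexicographically, followed by the extra players in a fixed order.

**Preferences.** Rewards are Bernoulli. The market $\nu_\sigma$ is specified by permutations $\sigma=(\sigma_1,\dots,\sigma_n)$ of $[n]$. Player $p(s,i,k)$ has the following means.

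| Arm | Mean |
|---|---|
| its home, unless $(s,i,k)=(1,1,1)$ | $1$ |
| $a(s,i,k+1)$, if $k<n$ | $1/2$ |
| $g(s,k)$ | $1/2+\Delta$ if $\sigma_s(i)=k$, and $1/2-\Delta$ otherwise |

An extra player has mean $1$ for its home and $1/2$ for $a(1,1,1)$. All other means are distinct values in $[0,1/4]$ that do not depend on $\sigma$.

**Stable matching.** The arms share one ranking, so the unique stable matching lets the players choose in that order. Put $x_0=1$ and $x_s=\sigma_s(x_{s-1})$. The players $p(s,i,k)$ that do not get their homes are those with $i=x_{s-1}$ and $k\le x_s$. For $k<x_s$ such a player takes the next home in its lane, and for $k=x_s$ it takes the gate $g(s,x_s)$. The one displaced extra player takes $a(1,1,1)$. In particular, $m^\star$ determines the path $x_1,\dots,x_n$.

**Load.** Each of these players with $k<n$ has two pairs with $\Gamma=\Delta$, and every arm belongs to at most one such pair. All other pairs have $\Gamma\ge1/4$. Hence, for every $\sigma$,
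$$2\Delta^{-2}\le H\le2\Delta^{-2}+16K\le3\Delta^{-2}.$$

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ such that the following holds for all $K\ge N\ge N_0$ and $0<\Delta\le1/(4\sqrt K)$. For every algorithm there is a $\sigma$ such that, on $\nu_\sigma$, the algorithm returns $m^\star$ within $cN^{1/3}H$ matchings with probability at most $1/8$. If the algorithm is $\delta$-PCOS, then on this market*
$$\mathbb E[\tau]=\Omega\Big(H\big(N^{1/3}+\ln(1/\delta)\big)\Big).$$

*Proof Sketch.* Divide time into $\alpha n$ epochs of order $\Delta^{-2}$ rounds, for a small constant $\alpha$. In this time only a small fraction of the values $\sigma_s(i)$ of each stage can be learned. Following the path reveals at most one value per epoch, so most values on the path must be learned while an earlier one is still unknown. But an unknown value can be swapped with that of most other lanes of its stage, at little change in likelihood. So a value learned in advance lies on the path with probability only $O(1/n)$. The complete proof is in Appendix A. ∎

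**Remark 2.** Letting $\delta\to0$ in Theorem 2 shows that any valid lower bound $T^\star\ln(1/(2.4\delta))$ has $T^\star=O(H)$. On the family $\nu_\sigma$, such bounds are therefore of the right order only when $\ln(1/\delta)=\Omega(N^{1/3})$.

## 8 Conclusion & Future Work

Among markets with $N$ players, $K$ arms and prefix load of order $H$, the best worst-case expected sample complexity is $H(N^{1/3}+\ln(1/\delta))$, up to a factor $\ln^4K$ on the first term and an additive $H\ln\ln2H$. The factor $N$ lost by the algorithms of [1] can thus be reduced to about $N^{1/3}$, and no further.

Three questions remain. The first is the exact power of the logarithm. The second is whether the high-probability bound of Theorem 2, which multiplies $N^{1/3}$ by $\ln(1/\delta)$, can be made additive. The third is the exponent under two-sided uncertainty, where the speculative run can no longer be planned from known arm rankings.

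## References

[1] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. AAMAS 2025. arXiv:2501.03018.

[2] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.

[3] B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS 1993.

[4] E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. arXiv:2407.10170, 2024.

[5] J. Carolan, A. S. Gilani, M. Vempati. Quantum advantage and lower bounds in parallel query complexity. arXiv:2410.02665, 2024.

[6] S. Das, E. Kamenica. Two-sided bandits and the dating market. IJCAI 2005.

[7] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

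[8] D. Gale, L. S. Shapley. College admissions and the stability of marriage. Amer. Math. Monthly, 1962.

[9] D. Gale, M. Sotomayor. Some remarks on the stable matching problem. Discrete Appl. Math., 1985.

[10] H. Hosseini, S. Roy, D. Zhang. Putting Gale & Shapley to work: Guaranteeing stability through learning. NeurIPS 2024.

[11] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS 2016.

[12] R. M. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. J. Comput. Syst. Sci., 1988.

[13] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[14] P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[15] L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. AISTATS 2020.

[16] E. W. Mayr, A. Subramanian. The complexity of circuit value and network stability. J. Comput. Syst. Sci., 1992.

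[17] D. G. McVitie, L. B. Wilson. The stable marriage problem. Commun. ACM, 1971.

[18] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[19] T. Pagare, A. Bandyopadhyay, S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

[20] D. B. Shmoys, C. Stein, J. Wein. Improved approximation algorithms for shop scheduling problems. SIAM J. Comput., 1994.

[21] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT 2017.

## A Proof of Theorem 3

Draw $\sigma_1,\dots,\sigma_n$ independently and uniformly. Put
$$\alpha=10^{-5},\qquad R=\lfloor\alpha n\rfloor,\qquad t_0=\lfloor\alpha/(512\Delta^2)\rfloor,\qquad T=Rt_0.$$
Since $\Delta^{-2}\ge16N$, we have $T\ge cN^{1/3}H$ for large $N$. We show that the algorithm returns $m^\star$ within $T$ rounds with probability at most $1/8$. The first claim then follows by averaging over $\sigma$. All $o(1)$ terms below depend on $n$ only.

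Call the pair $(p(s,i,k),g(s,k))$ the *cell* $(s,i,k)$. It lies in row $i$ and column $k$ of stage $s$, and it is *marked* if $\sigma_s(i)=k$. Only the rewards of cells depend on $\sigma$. The cells of a column share an arm, so a matching contains at most one of them. The *path cells* are $z_s=(s,x_{s-1},x_s)$.

***Step 1 – A better informed observer.***
An observer receives the algorithm's random seed, all rewards of pairs that are not cells, and the first $2t_0$ rewards of every cell. Let $S_z$ be the number of ones minus the number of zeros among these rewards of cell $z$. Their likelihood ratio, marked against unmarked, is $L_z=\theta^{S_z}$, where $\theta=(1+2\Delta)/(1-2\Delta)\le e^{5\Delta}$.

Call $z$ *loud* if $|S_z|>1/(8\Delta)$. Every other cell has $L_z\in[1/2,2]$. Given $\sigma$, cells are loud independently, each with probability at most
$$64\Delta^2\,\mathbb E[S_z^2]\le64\Delta^2(2t_0+16t_0^2\Delta^2)\le\alpha/2.$$

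*Opening* a cell tells the observer whether it is marked, together with all its rewards. Divide the first $T$ rounds into $R$ epochs of length $t_0$. The observer opens cells in batches $0,\dots,R$.

- In batch $0$, the loud cells become *listed*. In batch $b\ge1$, the cells sampled at least $t_0$ times before epoch $b$ become listed.
- In each batch, the observer first opens completely every row with more than $n/8$ listed cells. It then opens the remaining listed cells one by one.

A cell that is unopened after batch $b$ has been sampled fewer than $2t_0$ times by the end of epoch $b$. So after batch $b$ the observer can simulate epoch $b$. In particular, it knows the cells of each batch before opening them, and after batch $R$ it knows the algorithm's output, if there is one.

Every choice of the observer depends only on what it already knows. Hence its posterior on $\sigma$ is always proportional to $\prod_{z\text{ marked}}L_z$, restricted to the $\sigma$ that are consistent with the opened cells.

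Let $G_0$ be the event that every column has at most $\alpha n$ loud cells and every stage has at most $\alpha n$ loud marked cells. It is determined after batch $0$, and $\Pr(G_0)=1-o(1)$ by Hoeffding's inequality.

Sampling lists at most $R$ cells per column. So on $G_0$ each stage has at most $2\alpha n^2$ listed cells, and hence at most $16\alpha n$ completely opened rows. Each column then has at most $18\alpha n$ opened cells.

***Step 2 – Swapping two lanes.***
Consider a moment after batch $0$ that is either the end of a batch or just before a single opening. Every row that is not completely open then has at most $n/8$ opened cells. Suppose that $G_0$ holds and that stage $s$ has at most $n/4$ opened marked cells.

Let $(s,i,k)$ be unopened, and let $\sigma$ be consistent with $\sigma_s(i)=k$. Call a row $i'\ne i$ *admissible* if, for $k'=\sigma_s(i')$, the cells $(s,i',k')$, $(s,i,k')$ and $(s,i',k)$ are unopened. The number of admissible rows is at least
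$$n-1-n/4-n/8-18\alpha n\ge n/2.$$

Exchanging $\sigma_s(i)$ and $\sigma_s(i')$ gives a consistent $\sigma'$. It changes the marks of four cells, none of them loud. So the posterior probability of $\sigma'$ is at least $1/16$ of that of $\sigma$. For fixed $(s,i,k)$ the map $(\sigma,i')\mapsto\sigma'$ is injective, since $\sigma'_s(i')=k$. Therefore

$$\Pr\big((s,i,k)\text{ is marked}\mid\text{observer's knowledge}\big)\le32/n.\tag{3}$$

***Step 3 – Few marked cells are found.***
In batches $1,\dots,R$, a stage has at most $\alpha n^2$ single openings. Count those that find a marked cell while $G_0$ holds and the stage has at most $n/4$ opened marked cells. By (3), this count is stochastically dominated by a binomial variable with mean at most $32\alpha n$. By Chernoff's bound, it exceeds $64\alpha n$ with probability at most $e^{-32\alpha n/3}$.

Otherwise, on $G_0$, the stage never has more than $(1+16+64)\alpha n<n/4$ opened marked cells. Let $G$ be the event that $G_0$ holds and every stage ends with at most $81\alpha n$ opened marked cells. A union bound over the stages gives $\Pr(G)=1-o(1)$.

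***Step 4 – Path cells are rarely found early.***
Call stage $r$ *early* in either of two cases: $z_r$ is opened in batch $0$, or $z_r$ is opened in a batch $b\ge1$ at whose start some $z_s$ with $s<r$ is unopened.

For any fixed $\sigma$, the cell $z_r$ is loud with probability at most $\alpha/2$. By Markov's inequality, its row has more than $n/8$ loud cells with probability at most $4\alpha$. So the first case has probability at most $5\alpha$.

For the second case, fix $r$. Let $M_b$ be the number of marked cells of stage $r$ that are newly opened in batch $b$, provided the stage has at most $81\alpha n$ opened marked cells after that batch. Otherwise let $M_b=0$. Then $\sum_bM_b\le81\alpha n$ always.

Fix $b\ge1$ and the observer's knowledge $\mathcal K$ at the start of batch $b$. Assume that $G_0$ holds and that every stage has at most $81\alpha n$ opened marked cells, as is the case on $G$. Given $\mathcal K$, the number $M_b$ is a function of $\sigma_r$ alone. Let $A$ be the set of consistent $\sigma$ for which $z_r$ is newly opened in batch $b$, stage $r$ is early, and $M_b>0$.

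For $\sigma\in A$, let $s$ be the last stage before $r$ whose path cell is unopened at the start of the batch. Apply Step 2 to $z_s$ with each admissible row $i'$, and map
$$(\sigma,i')\longmapsto(\sigma',\,z_r(\sigma)).$$
Since $\sigma'_r=\sigma_r$, the second component is one of the $M_b(\sigma')$ newly opened marked cells of stage $r$.

This map is injective. Starting from $z_r(\sigma)$, follow the marks of $\sigma'$ backwards: a cell in row $i$ of one stage is preceded by the marked cell in column $i$ of the previous stage. This visits the opened cells $z_{r-1}(\sigma),\dots,z_{s+1}(\sigma)$, and then the unopened cell $(s,i',x_s)$. So $s$ and $i'$ are determined. The permutations before stage $s$ are unchanged and determine $x_{s-1}$. Swapping back recovers $\sigma$.

Comparing posterior probabilities gives
$$\frac n2\cdot\frac1{16}\,\Pr(A\mid\mathcal K)\le\mathbb E[M_b\mid\mathcal K].$$
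Averaging over $\mathcal K$ and summing over $b$, we obtain
$$\Pr(G\text{ holds and }r\text{ is early})\le5\alpha+\frac{32}{n}\cdot81\alpha n\le2600\alpha.$$

***Step 5 – The probability of success.***
If $z_r$ is opened and $r$ is not early, then $z_r$ is opened in a batch $b\ge1$, and all earlier path cells were opened in strictly earlier batches. At most $R\le n/2$ stages are of this kind. So if all path cells are opened, at least $n/2$ stages are early. By Markov's inequality,
$$\Pr(G\text{ holds and all path cells are opened})\le5200\alpha.$$

After batch $R$, the observer knows whether $G$ holds and which path the output describes. If $G$ holds and this path has an unopened cell, then by (3) the output is correct with conditional probability at most $32/n$.

Altogether, the algorithm returns $m^\star$ within $T$ rounds with probability at most $5200\alpha+32/n+o(1)$. This is below $1/8$ for large $n$.

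***Step 6 – The expected sample complexity.***
On the market obtained by averaging, a $\delta$-PCOS algorithm has $\Pr(\tau>T)\ge1-\delta-1/8\ge5/8$. Hence $\mathbb E[\tau]=\Omega(N^{1/3}H)$.

For the other term we use [13, Lemma 1]. If two markets have different optimal stable matchings, a $\delta$-PCOS algorithm satisfies
$$\sum_{p,a}\mathbb E[\tau_{p,a}]\,\mathrm{KL}_{p,a}\ge\ln\frac1{2.4\delta}.$$
Here $\tau_{p,a}$ counts the samples of $(p,a)$ in the first market, and $\mathrm{KL}_{p,a}$ is the divergence of its reward distribution in the first market from that in the second.

Exchanging $\sigma_1(1)$ and $\sigma_1(2)$ changes $m^\star$. It alters four cells in two columns, each with divergence $2\Delta\ln\theta\le10\Delta^2$. Thus $20\Delta^2\,\mathbb E[\tau]\ge\ln(1/(2.4\delta))$, that is, $\mathbb E[\tau]=\Omega(H\ln(1/\delta))$. ∎

## B Proof of Proposition 1

The Adaptive Sampling Algorithm [1, Algorithm 4] gives a pair with $s$ samples an interval of radius $B(s)=\sqrt{\ln(4KNs^2/\delta)/(2s)}$ around its empirical mean. Its first iteration samples all pairs. Afterwards it computes the DA outcome $\hat m$ of the empirical preferences. It calls $(p,a)$ *active* if its interval meets that of some $(p,a')$ with $a'\neq a$, and $a$ or $a'$ is empirically at least as good as $\hat m(p)$. Each iteration samples every active pair once, and the algorithm stops when there is none.

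With probability at least $1-\delta$, all intervals contain their means at all times. We work on this event and assume that the algorithm stops, since otherwise there is nothing to prove.

***Step 1 – The market.***
Let $N=2n+1$, $K=3n+1$, $\Delta=1/(8K)$ and $t=\Delta^{-2}$. The arms are $c_0,\dots,c_n$, $d_1,\dots,d_n$ and $e_1,\dots,e_n$. They all rank $n+1$ *blockers* first, followed by $p_1,\dots,p_n$. The blockers have the distinct favourites $c_0,d_1,\dots,d_n$, with mean $1$.

Player $p_i$ has mean $1$ for $c_{i-1}$, mean $1/2+k\Delta$ for $d_k$, mean $3/8+\Delta$ for $c_i$, and mean $3/8$ for $e_i$. The other means of each player are distinct multiples of $\Delta$ in $[0,1/8]$. The rewards of $(p_i,c_i)$ take values in $\{1/4,1/2\}$, and all other rewards are deterministic. The minimum gap is $\Delta$, each $p_i$ has stable partner $c_i$, and $H=\Theta(n/\Delta^2)$.

Say that $p_i$ is *displaced* if $\hat m(p_i)\ne c_{i-1}$. This happens exactly when every $p_{i'}$ with $i'<i$ empirically ranks $c_{i'}$ above $e_{i'}$. A displaced $p_i$ is matched to $c_i$ or $e_i$.

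***Step 2 – Displacement is slow and expensive.***
Let $t_1=O(\ln(N/\delta))$ satisfy $B(t_1)<1/8$. For large $n$ we have $t_1\le t$ and $B(4t)\ge\Delta$.

While $p_i$ is not displaced, an arm $a\ne c_{i-1}$ is active for it only if the intervals of $a$ and $c_{i-1}$ meet, and then both are sampled. Their empirical means differ by at least $3/8$. So this occurs at most $t_1$ times for each $a$, counting the first iteration.

Hence, as long as $p_i$ has been displaced in fewer than $3t$ iterations, all its arms other than $c_{i-1}$ have at most $4t$ samples, and thus radius at least $\Delta$. Whenever $p_i$ is displaced during this period, $d_1,\dots,d_n$ are all active for it. So is $c_i$, because the interval of $e_i$ contains $\mu_{p_i,c_i}$. Each such iteration costs at least $n$ matchings.

When the algorithm stops, every displaced $p_i$ orders $c_i$ and $e_i$ correctly. By induction on $i$, all $p_i$ are then displaced. So each of them has been displaced in at least $3t$ iterations.

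***Step 3 – These costs add up.***
Call $i$ *misleading* if, for every $s\in[t,3t]$, the average of the first $s$ rewards of $(p_i,c_i)$ is below $3/8$. These events are independent. By Donsker's theorem [14], their common probability tends to
$$\Pr\big(y+W_y/8<0\text{ for all }y\in[1,3]\big)>0,$$
where $W$ is a standard Brownian motion. So with probability $1-o(1)$, there are $\Omega(n)$ misleading indices.

For a misleading $i$, consider the iterations in which $p_i$ is displaced for the $(t+1)$-st to the $2t$-th time. At their start, $(p_i,c_i)$ has between $t$ and $3t$ samples. So $p_i$ prefers $e_i$ empirically, and it is the last displaced player. These sets of $t$ iterations are therefore disjoint for different $i$.

With probability at least $1-\delta-o(1)\ge1/2$, the total cost is thus $\Omega(n)\cdot t\cdot n=\Omega(N^2/\Delta^2)$. ∎
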